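# A short proof of strong convergence of a Halpern type method for fixed point and generalized split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Song's strong convergence theorem for a Halpern type iteration in a Hilbert space. The iteration seeks a common fixed point of countably many demiclosed $k_i$-demimetric mappings, with $\sup k_i<1$, that also solves a split problem for a maximal monotone operator and a firmly nonexpansive-like mapping on a Banach space. As in Song's theorem, a solution is assumed to exist, the anchoring weights tend to zero and are not summable, and the other parameters obey step size bounds. The proof uses one recursive inequality and one weakly convergent subsequence. It needs no a priori bound on the iterates, no division into cases, and no closedness or convexity of the solution set. The Banach space only has to be smooth.

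**Keywords:** Halpern iteration, generalized split feasibility problem, demimetric mapping, firmly nonexpansive-like mapping.

**2020 MSC:** 47H05, 47H09, 47J25.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $E$ be a smooth real Banach space with duality mapping $J$. We write $F(U)$ for the set of fixed points of a mapping $U$.

**Definition 1.1.** A mapping $U:C\to H$ is called

(1) *$k$-demimetric*, where $k<1$, if $F(U)\ne\emptyset$ and
$$2\langle x-p,\,x-Ux\rangle\ge(1-k)\|x-Ux\|^2,\qquad x\in C,\ p\in F(U);\tag{1.1}$$

(2) *demiclosed* if $q\in F(U)$ whenever a sequence $\{u_n\}\subset C$ converges weakly to $q$ and $\|u_n-Uu_n\|\to0$.

**Definition 1.2** ([4]). A mapping $T:E\to E$ is called *firmly nonexpansive-like* if
$$\langle Tu-Tv,\,J(u-Tu)-J(v-Tv)\rangle\ge0,\qquad u,v\in E.\tag{1.2}$$

The split feasibility problem goes back to Censor and Elfving [8]. Takahashi and Yao [16] treated a version with a Banach target space by a hybrid projection method. For infinite families of demimetric mappings, Akashi and Takahashi [1] obtained weak convergence, and Komiya and Takahashi [11] obtained strong convergence by anchoring in the manner of Halpern [9].

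Song [15] combined the two problems. Given demiclosed demimetric mappings $U_i$, a maximal monotone operator $A$ on $H$ with resolvents $J_\lambda$, a bounded linear operator $S:H\to E$ and a firmly nonexpansive-like mapping $T$, the task is to find a point of
$$\Gamma=\bigcap_{i=1}^\infty F(U_i)\cap A^{-1}0\cap S^{-1}F(T).\tag{1.3}$$
Song's main result [15, Theorem 3.4] states that, if $\Gamma\neq\emptyset$ and the parameters are suitably restricted, the scheme
$$\begin{cases}z_n=J_{\lambda_n}\big(x_n-\delta_nS^*J(Sx_n-TSx_n)\big),\\ y_n=(1-\sigma_n)z_n+\sigma_n\sum_{i=1}^\infty\eta_iU_iz_n,\\ x_{n+1}=P_C(\alpha_nx_0+\beta_ny_n+\gamma_nz_n)\end{cases}\tag{1.4}$$
converges strongly to $z_0=P_\Gamma x_0$. The proof follows a standard pattern. One shows that $\Gamma$ is closed and convex and that the iterates are bounded. One then distinguishes two cases by Maingé's lemma [12], and in each case estimates $\langle x_0-z_0,x_n-z_0\rangle$ through the variational characterization of $z_0$.

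Several ways of shortening such proofs are known. The closest general result is that of Aoyama, Kimura and Kohsaka [3, Theorem 4.1] on strongly relatively nonexpansive sequences, which Aoyama [2] applied to related schemes. Its proof, however, contains the same pattern. Saejung and Yotkaew [14] and He and Yang [10] move the case distinction into a lemma on real sequences, and a recent lemma of this kind is [6, Lemma 3.1]. One can also avoid the two cases by dividing the residual by $\alpha_n$ and absorbing it into the error term of Xu's lemma [18]. We borrow this device, which we recall from work on split problems such as [17, 19]. In the form known to us, it still starts from $z_0$, from boundedness, and from the inner product above.

In this paper we combine that device with the exact formula for the squared norm of a convex combination. The usual recursive estimate discards the term of this formula that measures the distance to the anchor. Keeping it gives
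$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\big(\|x_0-p\|^2-\Phi_n\big),\qquad p\in\Gamma,$$
where $\Phi_n\ge0$ *does not depend on $p$*. We can therefore choose $p$ last, as a weak limit along a subsequence on which $\Phi_n$ tends to its lower limit. This one choice proves convergence and identifies the limit.

We have not seen this argument (Lemma 3.1) elsewhere, although identifying a nearest point by weak lower semicontinuity is familiar from Tikhonov regularization and from hybrid methods [13]. The estimates for the individual operators are standard and appear in some form in [5, 15]. We prove all of them, so no lemma of [15] and no earlier convergence theorem is assumed.

## 2. Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. Since $E$ is smooth, $J:E\to E^*$ is single-valued, and $\langle u,Ju\rangle=\|u\|^2=\|Ju\|^2$. The adjoint $S^*:E^*\to H$ satisfies $\langle x,S^*f\rangle=\langle Sx,f\rangle$ and $\|S^*\|=\|S\|$.

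We use the following textbook facts about $H$; see [7].

- Bounded sequences have weakly convergent subsequences, and the norm is weakly lower semicontinuous.
- The metric projection $P_C$ is nonexpansive.
- If $A:H\to2^H$ is maximal monotone and $\lambda>0$, then $J_\lambda=(I+\lambda A)^{-1}$ is single-valued and defined on all of $H$. By definition, $(v-J_\lambda v)/\lambda\in AJ_\lambda v$.
- For $x,y\in H$ and $\alpha\in[0,1]$,
$$\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2.\tag{2.1}$$

We also need the simplest form of a well-known lemma; compare [18].

**Lemma 2.1.** *Let $\alpha_n\in[0,1]$ with $\sum\alpha_n=\infty$, and let real numbers $s_n,t_n$ satisfy $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n$ for all $n$. Then $\limsup s_n\le\limsup t_n$ in $[-\infty,\infty]$.*

*Proof.* Let $t>\limsup t_n$ be real, and choose $m$ with $t_n\le t$ for $n\ge m$. By induction, $s_{n+1}-t\le(s_m-t)\prod_{j=m}^n(1-\alpha_j)$ for $n\ge m$. The product tends to $0$, so $\limsup s_n\le t$. ∎

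## 3. Main results

The following lemma contains the whole convergence argument.

**Lemma 3.1.** *Let $\Gamma$ be any nonempty subset of $H$ and let $x_0\in H$. Let $x_n,w_n\in H$, $D_n\ge0$ and $\alpha_n\in(0,1)$ for $n\ge1$, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suppose that*

(a) *$\|x_{n+1}-p\|\le\|\alpha_nx_0+(1-\alpha_n)w_n-p\|$ for all $p\in\Gamma$ and $n\ge1$;*

(b) *$\|w_n-p\|^2\le\|x_n-p\|^2-D_n$ for all $p\in\Gamma$ and $n\ge1$;*

(c) *if $w_n\rightharpoonup q$ along a subsequence on which $D_n/\alpha_n$ is bounded, then $q\in\Gamma$.*

*Then $\Gamma$ has a unique point nearest to $x_0$, and $\{x_n\}$ converges strongly to it.*

*Proof.* Put
$$\Phi_n=(1-\alpha_n)\Big(\|x_0-w_n\|^2+\frac{D_n}{\alpha_n}\Big),\qquad \ell=\liminf_{n\to\infty}\Phi_n\in[0,\infty].$$
For $p\in\Gamma$, conditions (a) and (b) and the identity (2.1) give
$$\begin{aligned}\|x_{n+1}-p\|^2&\le\alpha_n\|x_0-p\|^2+(1-\alpha_n)\big(\|x_n-p\|^2-D_n\big)-\alpha_n(1-\alpha_n)\|x_0-w_n\|^2\\&=(1-\alpha_n)\|x_n-p\|^2+\alpha_n\big(\|x_0-p\|^2-\Phi_n\big).\end{aligned}$$
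Hence, by Lemma 2.1,
$$\limsup_{n\to\infty}\|x_n-p\|^2\le\|x_0-p\|^2-\ell\qquad\text{for every }p\in\Gamma.\tag{3.1}$$
In particular, $\ell<\infty$. Take a subsequence along which $\Phi_n\to\ell$. On it, $w_n$ and $D_n/\alpha_n$ are bounded, so we may also assume that $w_n\rightharpoonup q$. Then $q\in\Gamma$ by (c), and $\|x_0-q\|^2\le\ell$ by weak lower semicontinuity.

Taking $p=q$ in (3.1) shows that the whole sequence $\{x_n\}$ converges strongly to $q$. Now (3.1) yields $\|q-p\|^2+\|x_0-q\|^2\le\|x_0-p\|^2$ for all $p\in\Gamma$, so $q$ is the unique nearest point. ∎

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $E$ be a smooth real Banach space. Suppose that*

- *$A:H\to2^H$ is maximal monotone and $\operatorname{dom}A\subset C$;*
- *$T:E\to E$ is firmly nonexpansive-like, and $S:H\to E$ is bounded, linear and nonzero;*
- *each $U_i:C\to H$, $i\ge1$, is $k_i$-demimetric and demiclosed, and $k=\sup_ik_i<1$;*
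- *the set $\Gamma$ in (1.3) is nonempty.*

*Let $\alpha_n,\beta_n,\gamma_n,\eta_i\in(0,1)$ and $\lambda_n,\delta_n,\sigma_n>0$ satisfy*

(i) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$\alpha_n+\beta_n+\gamma_n=1$ and $\liminf\beta_n>0$;*

(iii) *$\sum\eta_i=1$;*

(iv) *$0<a\le\sigma_n\le b<1-k$;*

(v) *$0<c\le\delta_n\le d<2/\|S\|^2$ and $\liminf\lambda_n>0$.*

*Then, for any $x_0,x_1\in H$, the sequence defined by (1.4) converges strongly to $P_\Gamma x_0$, the unique point of $\Gamma$ nearest to $x_0$.*

*Proof.* Fix $p\in\Gamma$. For $z\in C$, (1.1) gives $\|z-U_iz\|\le2\|z-p\|/(1-k)$ for every $i$. Since $z_n\in\operatorname{dom}A\subset C$, the series in (1.4) and those below converge absolutely. Set
$$r_n=Sx_n-TSx_n,\qquad v_n=x_n-\delta_nS^*Jr_n,$$
$$e_n=\sum_i\eta_i(z_n-U_iz_n),\qquad\rho_n=\sum_i\eta_i\|z_n-U_iz_n\|^2,$$
and
$$w_n=\frac{\beta_ny_n+\gamma_nz_n}{1-\alpha_n}=z_n-\tau_ne_n,\qquad\text{where }\ \tau_n=\frac{\beta_n\sigma_n}{\beta_n+\gamma_n}\in[\beta_n\sigma_n,\,b].$$
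We check the three conditions of Lemma 3.1.

*Condition (a).* This holds because $x_{n+1}=P_C(\alpha_nx_0+(1-\alpha_n)w_n)$ and $P_Cp=p$.

*Condition (b).* We expand one square for each of the steps $x_n\mapsto v_n\mapsto z_n\mapsto w_n$.

First, (1.2) and $TSp=Sp$ give $\langle Sx_n-Sp,Jr_n\rangle=\|r_n\|^2+\langle TSx_n-Sp,Jr_n\rangle\ge\|r_n\|^2$. Hence
$$\|v_n-p\|^2\le\|x_n-p\|^2-\delta_n\big(2-\delta_n\|S\|^2\big)\|r_n\|^2.\tag{3.2}$$
Second, $(v_n-z_n)/\lambda_n\in Az_n$ and $0\in Ap$ give $\langle v_n-z_n,z_n-p\rangle\ge0$. Hence
$$\|z_n-p\|^2\le\|v_n-p\|^2-\|v_n-z_n\|^2.\tag{3.3}$$
Third, $2\langle z_n-p,e_n\rangle\ge(1-k)\rho_n$ by (1.1), and $\|e_n\|^2\le\rho_n$ by the Cauchy–Schwarz inequality and (iii). Hence
$$\|w_n-p\|^2\le\|z_n-p\|^2-\tau_n(1-k-\tau_n)\rho_n.\tag{3.4}$$
Adding (3.2)–(3.4), we obtain (b) with the following nonnegative quantity, which does not depend on $p$:
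$$D_n=\big(2-d\|S\|^2\big)\delta_n\|r_n\|^2+\|v_n-z_n\|^2+(1-k-b)\beta_n\sigma_n\rho_n.\tag{3.5}$$

*Condition (c).* Suppose that $w_n\rightharpoonup q$ along a subsequence on which $D_n/\alpha_n$ is bounded. All limits below are taken along it. We have $D_n\to0$, so (3.5) and the lower bounds in (ii), (iv) and (v) give
$$r_n\to0,\qquad\rho_n\to0,\qquad v_n-z_n\to0,\qquad (v_n-z_n)/\lambda_n\to0.\tag{3.6}$$
Since $\|w_n-z_n\|\le b\sqrt{\rho_n}$ and $\|x_n-v_n\|\le d\|S\|\|r_n\|$, it follows that $z_n\rightharpoonup q$ and $x_n\rightharpoonup q$.

- For each $i$, we have $\eta_i\|z_n-U_iz_n\|^2\le\rho_n\to0$. Thus $q\in F(U_i)$ by demiclosedness.
- If $u'\in Au$, then $0\le\langle z_n-u,(v_n-z_n)/\lambda_n-u'\rangle\to\langle q-u,-u'\rangle$. Thus $0\in Aq$ by maximality.
- We have $TSx_n=Sx_n-r_n\rightharpoonup Sq$ and $\|Jr_n\|\to0$. By (1.2),
$$0\le\langle TSx_n-TSq,\,Jr_n-J(Sq-TSq)\rangle\to-\|Sq-TSq\|^2.$$
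Thus $Sq\in F(T)$.

Therefore $q\in\Gamma$, and Lemma 3.1 completes the proof. ∎

**Remark 3.3.** Theorem 3.4 of [15] has the same scheme and conclusion. It assumes in addition that $E$ is strictly convex and reflexive, that $x_0\in C$, that $\limsup\beta_n<1$, and that $\limsup\lambda_n<\infty$. It is therefore contained in Theorem 3.2.

**Remark 3.4.** The steps of the standard pattern have not been moved into Lemma 3.1. Boundedness is needed only on one subsequence, where it follows from $\ell<\infty$. Monotonicity of $\|x_n-p\|$ is never examined, and no estimate of $x_{n+1}-x_n$ occurs. The existence, uniqueness and characterizing inequality of $P_\Gamma x_0$ are conclusions of the lemma. The lemma does rely on the Hilbert space identity (2.1) and on $D_n$ being independent of $p$, so it does not replace the Banach space theorem of [3].

## 4. An extension of the main result

Condition (c) provides $D_n=O(\alpha_n)$, whereas we used only $D_n\to0$. The same proof therefore allows the step sizes to tend to zero slowly.

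**Theorem 4.1.** *Theorem 3.2 remains true if the four lower bounds $\liminf\beta_n>0$, $\sigma_n\ge a$, $\delta_n\ge c$ and $\liminf\lambda_n>0$ are replaced by*
$$\frac{\alpha_n}{\beta_n\sigma_n}\to0,\qquad\frac{\alpha_n}{\delta_n}\to0,\qquad\frac{\alpha_n}{\lambda_n^2}\to0,$$
*all other hypotheses being kept.*

*Proof.* The lower bounds were used only to obtain (3.6). On a subsequence with $D_n=O(\alpha_n)$, formula (3.5) gives
$$\|r_n\|^2=O(\alpha_n/\delta_n),\qquad\rho_n=O\big(\alpha_n/(\beta_n\sigma_n)\big),\qquad\|v_n-z_n\|^2=O(\alpha_n).$$
Hence (3.6) still holds. ∎

## 5. Applications

Let $E$ be smooth, strictly convex and reflexive, let $B:E\to2^{E^*}$ be maximal monotone, and let $\mu>0$. For every $u\in E$ there is exactly one point $Q_\mu u$ with $J(u-Q_\mu u)\in\mu BQ_\mu u$; see [4]. The mapping $Q_\mu$ is the metric resolvent of $B$. We recover [15, Theorem 5.1] under weaker conditions on the parameters.

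**Theorem 5.1.** *Let $E$, $B$ and $\mu$ be as above. Let $H$, $C$, $A$, $S$, $\{U_i\}$ and the parameters be as in Theorem 3.2 or Theorem 4.1, and suppose that*
$$\Gamma=\bigcap_{i=1}^\infty F(U_i)\cap A^{-1}0\cap S^{-1}(B^{-1}0)\neq\emptyset.$$
*Then the sequence (1.4) with $T=Q_\mu$ converges strongly to $P_\Gamma x_0$.*

*Proof.* The defining inclusion gives $F(Q_\mu)=B^{-1}0$. Together with the monotonicity of $B$, it also gives (1.2) for $Q_\mu$. Now apply Theorem 3.2 or Theorem 4.1. ∎
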